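# Worst-Case Peak Loads of Receding Horizon Games with and without Coupling Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Receding horizon games shave peaks better than day-ahead planning in simulations of demand-side management. We study when this is guaranteed, for time-varying demand that is forecast exactly over a horizon of $N$ steps. Without coupling constraints, the ranking is reversed in the worst case. For bill-minimizing prosumers with lossless storage, a common affine price and daily settlement of shifted consumption, re-planning can multiply the unmanaged peak by a power of $N$. Day-ahead play multiplies it by at most $O(\log N/\log\log N)$, and cooperative control never raises it. With a coupling constraint, re-planning is nearly optimal. Suppose that storage is lossless with total capacity $Q$, and that each prosumer can switch between its admissible schedules in $\tau$ steps. Then a self-tuned load limit keeps the peak within about $\tau Q/N$ of the clairvoyant cooperative optimum, for all prices and preferences. No policy with the same forecast improves this guarantee by more than a factor of about four, and every day-ahead policy can miss the optimum by $Q/4$. Under the same assumptions we find the exact worst-case horizon for recursive feasibility. With leaky batteries no such horizon need exist, but a small constraint tightening restores feasibility.

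## I. Introduction

A distribution grid must be built for its peak load. Demand-side management (DSM) aims to lower this peak using the batteries and flexible consumption of prosumers. Since prosumers act in their own interest, DSM is commonly modelled as a game in which the price of energy rises with the aggregate load [2]–[4].

Such games are usually solved once a day. Hall, Belgioioso, Liao-McPherson and Dörfler [1] proposed to solve them at every step, subject to a shared limit on the aggregate load, and to apply only the first input, as in model predictive control (MPC). They called this a receding horizon game (RHG) and observed better peak shaving than with day-ahead planning. Their theorem gives practical stability and constraint satisfaction for symmetric prices, constant data and a sufficiently long horizon.

Constant demand has no peak to shave. The questions behind the scheme are thus left open: how high can the closed-loop peak be when demand varies, and does the shared limit remain feasible? We give three results, all for exact forecasts over the horizon.

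1. **Re-planning can create large peaks.** Consider bill-minimizing prosumers with lossless storage, a common affine price and daily settlement, and scale the unmanaged peak to one. Without coupling constraints, the worst-case peak is $1$ for cooperative MPC, $\Theta(\log N/\log\log N)$ for the day-ahead game, and $N^{\Theta(1)}$ for the RHG (Theorem 1 and Proposition 1).

2. **Coupling constraints remain feasible beyond an exact horizon.** Suppose that storage is lossless with total capacity $Q$, that prosumers can switch schedules in $\tau$ steps, and that the limits can be met with margin $\delta$. Recursive feasibility is then guaranteed for all data and prices if and only if $N>\tau\lceil Q/\delta\rceil$. Leaky batteries are handled by a tightening (Theorem 2), which cannot be omitted (Proposition 2).

3. **Re-planning under a coupling constraint is nearly optimal.** Under the same storage and switching assumptions, a self-tuned limit attains the clairvoyant peak up to $O(\tau Q/N)$. This order is optimal, and no day-ahead policy attains it (Theorem 3).

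Later work on RHGs has concentrated on stability, through certificates [5], terminal costs [6] and filters [7]. Patra, Jain and Hota [8] prove robust recursive feasibility using terminal sets around a steady state. These papers do not bound peaks. Jacquot et al. [4] bound the social cost of hourly billing, and show that re-planning over a *shrinking* horizon changes nothing when forecasts are exact. Shah and Marden [9] compare the equilibrium peaks of several peak-pricing mechanisms. Online peak minimization by a single decision maker is studied in [10], [11]. Recursive feasibility without terminal ingredients is treated for time-invariant MPC in [12], [13].

Several of our tools are borrowed. The day-ahead bounds adapt the factorial counting and layered instances of selfish load balancing [14], [15]. Cut conditions for storage fleets appear in [16]. Our switching assumption is a uniform version of behavioural controllability [17]. For leaky batteries we combine averaging over switching times, in the spirit of [18], with constraint tightening [19].

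*Notation:* We write $a^+=\max\{a,0\}$. Slot $t$ lies between times $t$ and $t+1$. The subscript $k|t$ marks a value planned at time $t$ for slot $k$.

## II. Modelling

We use the model of [1], and also allow zero cost weights and infinite aggregate limits.

### A. Energy storage and flexible consumption

Prosumer $v$ in a finite set $\mathcal A$ chooses a consumption $e_t^v$ and a battery input $s_t^v$. Its state $x_t^v=(\zeta_t^v,q_t^v)$ consists of its shifted consumption and its battery charge. Given the nominal consumption $e_t^{v,\rm ref}$ and the generation $g_t^v$, the state and the load $l_t^v$ obey

$$
\zeta_{t+1}^v=\zeta_t^v+e_t^v-e_t^{v,\rm ref},\qquad
q_{t+1}^v=\alpha^v q_t^v+\beta^v s_t^v,\qquad
l_t^v=e_t^v+s_t^v-g_t^v, \tag{1}
$$

$$
\zeta_t^v\in[\underline\zeta_t^v,\bar\zeta_t^v],\quad
q_t^v\in[0,\bar q^v],\quad
e_t^v\in[\underline e^v,\bar e^v],\quad
\beta^vs_t^v\in[\underline s^v,\bar s^v],\quad
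l_t^v\in[0,\bar l^v]. \tag{2}
$$

Here $\alpha^v,\beta^v\in(0,1]$. Storage is *lossless* if all $\alpha^v=1$, whatever the $\beta^v$. A trajectory satisfying (1) and (2) is *admissible*. The total storage and connection capacities are

$$
Q=\sup_t\sum_v\big(\bar\zeta_t^v-\underline\zeta_t^v+\bar q^v/\beta^v\big),\qquad W=\sum_v\bar l^v,
$$

both assumed positive and finite.

### B. Load on the grid

With a passive load $L_t^{\mathcal P}\ge0$, the aggregate load is $L_t=L_t^{\mathcal P}+\sum_v l_t^v$. Its supremum over time is the *peak*. The coupling constraint is

$$
\underline L_t\le L_t\le\bar L_t. \tag{3}
$$

The limits have *margin* $\delta$ if some admissible trajectory satisfies $\underline L_t+\delta\le L_t\le\bar L_t-\delta$ for all $t\ge0$. No participant needs to know this trajectory.

### C. Self-interested prosumers

The stage cost of prosumer $v$ is

$$
(\rho_{1,t}^vL_t+\rho_{2,t}^v)\,l_t^v+\gamma_{1,t}^v(\zeta_t^v)^2+\gamma_{2,t}^v(q_t^v)^2, \tag{4}
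$$

where $\rho_{1,t}^v>0$ and the other coefficients are nonnegative.

Most of our examples use *simple prosumers*, which have no battery and obey

$$
\zeta_{t+1}=\zeta_t+l_t-d_t,\qquad 0\le l_t\le\hat l_t, \tag{5}
$$

for a demand $d_t\geq0$ and an availability $\hat l_t$. This is the special case $\bar q=\underline e=0$, $\bar e=\bar l\ge\sup_t\hat l_t$, $g_t=\bar e-\hat l_t$ and $e_t^{\rm ref}=g_t+d_t$ of (1) and (2).

## III. Game-Theoretic MPC

### A. Problem formulation and solution concept

A *plan* at time $t$ is an admissible trajectory on slots $t,\dots,t+N-1$ that starts at the current state and satisfies (3). There is no terminal cost or additional terminal constraint. Each prosumer minimizes the sum of (4) over these slots.

Let $F$ stack the gradients of the prosumers' costs in their own variables. A variational generalized Nash equilibrium (v-GNE) is a plan $z$ such that

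$$
F(z)^\top(z'-z)\ge0\quad\text{for every plan }z'. \tag{6}
$$

The plans form a compact convex set, so a v-GNE exists whenever a plan does [20, Cor. 2.2.5]. Without (3), v-GNEs are the Nash equilibria.

### B. Implementation

The *RHG* applies the first input of a v-GNE at every step. The *day-ahead game* applies an entire v-GNE at each multiple of $N$, and we call these times *midnights*. *Cooperative MPC* applies, at every step, the first input of a plan that minimizes the total bill, including that of the passive load.

A *planning policy* is any rule that applies the first input of some plan at every step. This includes the RHG with non-symmetric prices, any other equilibrium selection, and any solver that stops at a feasible point.

Finally, the operator may set the limit online. Fix $\varepsilon\ge0$ and $c_{-1}=0$. The *self-tuned limit* replaces (3) at time $t$ by

$$
L_{t+k|t}\le c_t-k\varepsilon,\qquad k=0,\dots,N-1, \tag{7}
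$$

where $c_t$ is the least number $c\ge c_{t-1}$ for which a plan exists. Computing it is a linear program that does not involve the costs.

## IV. Closed-Loop Peak Load

### A. Without coupling constraints

The *nominal inputs* are $e_t^v=e_t^{v,\rm ref}$ and $s_t^v=0$. We call an instance *daily* if the following conditions hold.

- Storage is lossless, all weights $\gamma$ vanish, and all prosumers pay the same time-invariant price $\rho_1L+\rho_2$.
- The bounds on each $\zeta^v$ are the same at all midnights, and contain this midnight interval at all other times.
- The nominal inputs satisfy the input and load bounds in (2), and give $L_t\le1$ for all $t$.

The second condition is the daily settlement used in the simulations of [1]. In a daily instance, doing nothing is admissible and gives a peak of at most one.

**Theorem 1.** *Let $N\ge12$.*

1. *On every daily instance, cooperative MPC without (3) has peak at most $1$. So does every planning policy under the self-tuned limit with $\varepsilon=0$.*
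2. *On every daily instance, the day-ahead game without (3) has peak at most*
$$\min\{h\in\mathbb N:h!\ge N\}=(1+o(1))\frac{\ln N}{\ln\ln N}.$$
3. *On every daily instance, the RHG without (3) has peak at most $\sqrt2\,N$. There is a daily instance on which its equilibria are unique and its peak exceeds $N^{1/9}/4$.*

*Proof.* See Appendices B and C. ∎

Polynomial peaks thus need both self-interest and re-planning. The separation is asymptotic: our lower bound exceeds the day-ahead bound only for very large $N$, so it does not conflict with the simulations of [1] at $N=24$.

A different price function does not remove the need for a constraint.

**Proposition 1.** *Replace the affine price by any $\sigma\in C^1[0,\infty)$ with $\sigma'>0$. For every $K\ge1$ and all sufficiently large $N$, there is a daily instance on which every Nash equilibrium at time $0$ has $L_0>K$. For affine prices, $K$ can be taken of order $\ln N/\ln\ln N$.*

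*Proof.* See Appendix D. ∎

### B. With coupling constraints

We now allow arbitrary data and costs, subject to one assumption on individual prosumers.

**Assumption 1.** There is an integer $\tau\ge1$ with the following property. For any two admissible trajectories of a prosumer on the same $\tau$ consecutive slots, some admissible trajectory on these slots joins the initial state of the first to the final state of the second.

This holds, for example, if each prosumer can move between any two allowed states in $\tau$ steps. It does not involve (3).

**Theorem 2.** *Let Assumption 1 hold, let $\delta>0$, and suppose that a plan exists at time $0$.*

1. *If storage is lossless, the limits have margin $\delta$, and*
$$N>\tau\lceil Q/\delta\rceil, \tag{8}$$
*then under every planning policy a plan exists at all times.*
2. *Condition (8) is exact. For all $\tau,Q,\delta,N$ that violate it, there is an instance satisfying the other hypotheses of part 1 on which the RHG has no plan at time $1$.*
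3. *For arbitrary leakage, let $m=\lfloor(N-1)/\tau\rfloor\ge1$ and*
$$\varepsilon=\frac{\delta}{(1+\delta/W)^m-1}.$$
*Suppose that the limits have margin $\delta+N\varepsilon$. In every plan, including the first, tighten both limits at prediction step $k$ by $k\varepsilon$. Then under every planning policy a plan exists at all times.*

*Proof.* See Appendix E. ∎

In part 1, the RHG satisfies the constraints forever from every state from which any controller can. The horizon depends on the population only through $\tau$ and $Q/\delta$. The tightening in part 3 is exponentially small in $N$, but it cannot be dropped.

**Proposition 2.** *For every $\alpha\in[1/2,1)$ there is an instance with three prosumers, one battery with leakage factor $\alpha$, and $4$-periodic constraints, such that the following holds. Assumption 1 is satisfied, and the limits can be met forever from the initial state with margin $(1-\alpha)/8$. Yet for every $N$, the untightened RHG eventually has no plan if the common first price rate $\rho_{2,0}$ is large enough.*

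*Proof.* See Appendix F. ∎

We finally compare with a planner who knows all future data and controls all devices. Let $L_T^\star$ be the least peak of an admissible trajectory from the initial state on slots $0,\dots,T-1$, and assume that $L_\infty^\star$ is finite. The *excess* of a policy is its peak minus $L_\infty^\star$, and is infinite if the policy violates (2).

**Theorem 3.** *Let Assumption 1 hold and let $m=\lfloor(N-1)/\tau\rfloor\ge1$.*

1. *If storage is lossless, every planning policy under the self-tuned limit with $\varepsilon=0$ is defined at all times and satisfies*
$$L_t\le L_{t+N}^\star+Q/m.$$
*For arbitrary leakage, put $\delta=W((N+1)^{1/m}-1)$ and $\varepsilon=\delta/N$. The same then holds with $Q/m$ replaced by $2\delta$, which is $O(\tau W\ln N/N)$ as $N\to\infty$.*
2. *Every deterministic policy that at time $t$ knows only the data of slots before $t+N$ has excess at least $Q/(4(m+1))$ on some lossless instance with the given $\tau$ and $Q$.*
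3. *Every deterministic policy that knows only the data up to the next midnight has excess at least $Q/4$ on some such instance, however large $N$ is.*

*Proof.* See Appendix G. ∎

Parts 2 and 3 apply even to centralized policies with arbitrary terminal conditions. In the lossless case, announcing one number per step to self-interested prosumers therefore comes within a factor $4(1+1/m)$ of the best worst-case excess achievable by direct control.

## V. Worst-Case Study

This section describes the two main families of instances.

### A. Peak creation

A prosumer's marginal bill in a slot increases with $L+l^v$. One who holds much of a slot's load will therefore move to a slot whose aggregate load is higher. We use re-planning to put prosumers in this position. A prosumer keeps postponing its demand to slots that look empty, but each of them fills up before it arrives. The accumulated demand is then pushed into a further slot, which in turn misleads a larger prosumer.

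Set $b_j=2^{j/2}/2$. We define *blocks* of consecutive slots recursively. A block of rank $0$ is a single slot. A block of rank $j\ge1$ consists of eight consecutive *groups* followed by one final slot. Each group consists of $2^{j+1}$ blocks, indexed in time order by $i=2^{j+1}-1,\dots,1,0$, with ranks

$$
r(0)=j-1,\qquad r(i)=\big(j-1-2\lfloor\log_2i\rfloor\big)^+\quad(i\ge1).
$$

The last slot of a block has the rank of that block. These choices give

$$
b_{r(i)}\ge\max\{1/2,\ b_{j-1}/i\}\qquad(i\ge1). \tag{9}
$$

Place one block of rank $J$ within slots $1,\dots,N-1$. There is no passive load. There are two kinds of simple prosumers, all starting at $\zeta_0=0$.

- **Pumps.** Each group in a block of rank $j$ has a pump with total demand $D=b_{j-1}/2$. Its *own slots* $k_i$ are the last slots of the blocks of the group, and its demand is spread evenly over them. Its *target* is the final slot of the block of rank $j$. It has availability $D$ in its own slots and its target, and $0$ elsewhere. Its bounds are $|\zeta_t|\le D$ for $0<t<N$, and $\zeta_t=0$ otherwise.
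- **Triggers.** Each slot $k$ of rank $0$ has a trigger with demand $1$ in slot $k+N-1$. It has availability $1$ in slots $k$ and $k+N-1$, and $0$ elsewhere. Its bounds are $\zeta_t\in[0,1]$. Its demand enters the horizon exactly at time $k$.

Each slot is an own slot of at most one pump, its *owner*. The triggers' demands lie in distinct slots of the second day. Hence the nominal load is at most $1$, and the instance is daily. Appendix C shows that the RHG gives every slot of rank $j$ a load of at least $b_j$.

### B. Demand beyond the horizon

For $1\le T\le\infty$, the instance $I(T)$ has one simple prosumer with $\zeta_t\in[0,Q]$ and no passive load. The multiples of $\tau$ other than $T$ are *open* slots, with $d_t=Q$ and $\hat l_t=2Q$. Slot $T$ has $d_T=Q$ and $\hat l_T=0$. All other slots have $d_t=\hat l_t=0$.

Slot $T$ forces $\zeta_T=Q$ and $\zeta_{T+1}=0$, while an open slot permits any change of state. Any $\tau$ consecutive slots contain slot $T$ or an open slot, so Assumption 1 holds.

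## VI. Conclusion

The two ingredients of the scheme in [1] depend on each other. On daily instances, re-planning without a coupling constraint can be exponentially worse than day-ahead play. With lossless storage and a finite switching time, re-planning under a self-tuned constraint approaches the clairvoyant peak at the optimal rate, which no day-ahead policy can do. The exact exponent in Theorem 1, the need for the logarithm under leakage, and the effect of forecast errors remain open.

## References

[1] S. Hall, G. Belgioioso, D. Liao-McPherson, F. Dörfler, "Receding horizon games with coupling constraints for demand-side management," *IEEE CDC*, 2022. arXiv:2206.01431.

[2] A.-H. Mohsenian-Rad, V. Wong, J. Jatskevich, R. Schober, A. Leon-Garcia, "Autonomous demand-side management based on game-theoretic energy consumption scheduling for the future smart grid," *IEEE Trans. Smart Grid*, 2010.

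[3] I. Atzeni, L. Ordóñez, G. Scutari, D. Palomar, J. Fonollosa, "Demand-side management via distributed energy generation and storage optimization," *IEEE Trans. Smart Grid*, 2013.

[4] P. Jacquot, O. Beaude, S. Gaubert, N. Oudjane, "Analysis and implementation of a hourly billing mechanism for demand response management," arXiv:1712.08622.

[5] S. Hall, G. Belgioioso, F. Dörfler, D. Liao-McPherson, "Stability certificates for receding-horizon games," *IEEE Trans. Autom. Control*, 2026.

[6] E. Benenati, S. Grammatico, "Linear-quadratic dynamic games as receding-horizon variational inequalities," *IEEE Trans. Autom. Control*, 2026.

[7] T. Tatarenko, A. Bemporad, "Stability filters for receding-horizon games," arXiv:2611.02953.

[8] D. Patra, T. Jain, A. R. Hota, "Robust receding horizon games with additive uncertainty," arXiv:2607.04213.

[9] V. Shah, J. R. Marden, "Playing with peaks: A game-theoretic comparison of electricity pricing mechanisms," arXiv:2511.10854.

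[10] A. Bar-Noy, M. P. Johnson, O. Liu, "Peak shaving through resource buffering," *WAOA*, 2008.

[11] Y. Mo, Q. Lin, M. Chen, S. J. Qin, "Optimal online peak minimization using energy storage," arXiv:2103.00005.

[12] E. C. Kerrigan, J. M. Maciejowski, "Invariant sets for constrained nonlinear discrete-time systems with application to feasibility in model predictive control," *IEEE CDC*, 2000.

[13] A. Boccia, L. Grüne, K. Worthmann, "Stability and feasibility of state constrained MPC without stabilizing terminal constraints," *Systems & Control Letters*, 2014.

[14] A. Czumaj, B. Vöcking, "Tight bounds for worst-case equilibria," *ACM Trans. Algorithms*, 2007.

[15] B. Awerbuch, Y. Azar, Y. Richter, D. Tsur, "Tradeoffs in worst-case equilibria," *Theoretical Computer Science*, 2006.

[16] D. Angeli, Z. Dong, G. Strbac, "On optimal coordinated dispatch for heterogeneous storage fleets with partial availability," arXiv:2203.08659.

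[17] J. C. Willems, "Paradigms and puzzles in the theory of dynamical systems," *IEEE Trans. Autom. Control*, 1991.

[18] M. Lin, Z. Liu, A. Wierman, L. Andrew, "Online algorithms for geographical load balancing," *IGCC*, 2012.

[19] L. Chisci, J. A. Rossiter, G. Zappa, "Systems with persistent disturbances: Predictive control with restricted constraints," *Automatica*, 2001.

[20] F. Facchinei, J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

[21] R. T. Rockafellar, *Network Flows and Monotropic Optimization*, Wiley, 1984.

## Appendix

### A. Lossless plans as network flows

Create a root node and, for each slot $k$ of the horizon, a *feeder node*. For each prosumer and slot, add a house node and two device nodes. The arcs are as follows.

- An arc from the root to feeder node $k$ carries $L_k$.
- An arc from the feeder node to each house node carries $l_k^v$.
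- Arcs from the house node to its device nodes carry $e_k^v$ and $s_k^v$.
- Arcs from the device nodes to those of the next slot carry $\zeta_{k+1}^v$ and $q_{k+1}^v/\beta^v$. In the last slot they end at the root.

For lossless storage, (1) and the definition of $L_k$ are flow conservation laws with given node demands. The initial state enters as a supply at the first device nodes, and (2) and (3) are arc bounds.

We use two classical facts [21].

*Feasibility (Gale–Hoffman).* For a node set $S$ not containing the root, let $R(S)$ be the interval of net inflows allowed by the bounds on the arcs crossing its boundary. A feasible flow exists if and only if the total demand of every such $S$ lies in $R(S)$.

*Conformal decomposition.* The difference of two feasible flows is a sum of flows around simple cycles, each of which agrees in sign with the difference on every arc it uses.

**Lemma 1.** *Let an admissible trajectory of a lossless prosumer, with loads $l_k$, minimize $\sum_k\mu_kl_k$ for its initial state. Suppose that $\mu_k>0$ whenever $l_k>0$. Then the loads $o_k$ of any admissible trajectory from the same state satisfy*

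$$
\sum_{k:\,\mu_k>\theta}(l_k-o_k)\le0\qquad\text{for every }\theta.
$$

*Proof.* Take the prosumer's part of the network, with the feeder nodes merged into the root. Decompose the second flow minus the first conformally. Adding any one of the cycles to the first flow preserves feasibility.

A simple cycle visits the root at most once. If it lowers some $l_k$, it therefore either changes no other load or raises one $l_{k'}$ by the same amount. Optimality excludes the first case and gives $\mu_{k'}\ge\mu_k$ in the second. So no cycle lowers the total load on $\{k:\mu_k>\theta\}$. ∎

### B. Proof of Theorem 1: upper bounds

Define a *candidate* trajectory at time $t$. At midnight it uses the nominal inputs. At any other time it follows the previous plan until the next midnight, and then uses the nominal inputs. These inputs keep the state constant, so the candidate is admissible.

*Part 1.* If the previous plan has peak at most $1$, so does the candidate. By induction, $c_t\le1$ under the self-tuned limit.

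For cooperative MPC, first-order optimality lets us apply Lemma 1 to every prosumer, with $\mu_k=2\rho_1L_k+\rho_2$. Let $O_k\le1$ be the aggregate loads of the candidate. Summing over prosumers gives $\sum_{k:L_k>1}(L_k-O_k)\le0$. Hence no planned $L_k$ exceeds $1$, and the same induction applies.

*Part 2.* At a Nash equilibrium, Lemma 1 applies with $\mu_k=\rho_1(L_k+l_k^v)+\rho_2$. Thus, for any admissible loads $o_k^v$ from the same state and any $\theta$,

$$
\sum_kf_k\le0,\qquad f_k:=\sum_{v:\,L_k+l_k^v>\theta}(l_k^v-o_k^v). \tag{10}
$$

At midnight, take the nominal loads for $o$, and let $\theta\ge1$.

- If $L_k>\theta$, all prosumers are counted, so $f_k\ge L_k-1>\theta-1$.
- If $L_k\le\theta-1$, every counted prosumer has $l_k^v>1\ge o_k^v$, so $f_k\ge0$.
- In all other slots, $f_k\ge-1$.

Let $n(\theta)$ be the number of slots with $L_k>\theta$. By (10), $\theta\,n(\theta)<n(\theta-1)$ whenever $n(\theta)\ge1$. A peak above an integer $h\ge1$ therefore implies $h!<n(0)\le N$.

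*Part 3, upper bound.* Integrating (10) over $\theta\ge0$ gives

$$
\sum_{k,v}(L_k+l_k^v)(l_k^v-o_k^v)\le0.
$$

So the equilibrium minimizes $\Phi=\sum_k\big(L_k^2+\sum_v(l_k^v)^2\big)$, which is strictly convex in the loads. In particular, equilibrium loads are unique, and so are equilibria of simple prosumers.

A nominal slot contributes at most $2$ to $\Phi$. Comparison with the candidate shows that $\Phi\le2N$ at midnight and that $\Phi$ grows by at most $2N$ per step. Hence $L_t^2\le2N^2$. ∎

### C. Proof of Theorem 1: lower bound

Consider the instance of Section V-A during the first day. Each pump must buy its remaining demand. A trigger buys nothing until its demand is visible, and then buys exactly that demand. The upper availability bounds are redundant in the available slots. The optimality conditions therefore give each prosumer a *threshold* $\pi^v$ such that

$$
l_k^v=(\pi^v-L_k)^+ \tag{11}
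$$

in every remaining slot in which it is available. If $v$ is the only prosumer that may have load in slot $k$, then $l_k^v=(\pi^v)^+/2$.

**Step 1: planned aggregate loads never decrease.** Compare the plans at times $t$ and $t+1$ on the slots after $t$, and mark the second by primes. Each prosumer's total purchase in these slots is at least as large in the second plan.

Suppose that $\Delta=\max_k(L_k-L_k')$ is positive and is attained at $k$. Let $l_k^v>0$. Then $\pi'^v\ge\pi^v-\Delta$, since otherwise (11) would make the total purchase of $v$ strictly smaller. Hence

$$
l_k'^v\ge\pi^v-\Delta-L_k'=l_k^v.
$$

Summing over $v$ gives $L_k'\ge L_k$, a contradiction. So $L'\ge L$. By (11), the threshold of a prosumer with positive remaining demand cannot decrease either.

**Step 2: waiting pumps have low thresholds.** Call a pump *waiting* if all its own slots lie strictly in the future. Let its target have rank $j$. Its $2^j$ own slots with $i\ge2^j$ have rank $0$, and their triggers are not yet visible. It is alone in these slots, so $2^j\pi/2\le b_{j-1}/2$. Hence $\pi\le1/4$.

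We now prove, by induction on time, that the applied load in every slot of rank $j$ is at least $b_j$.

**Step 3: rank zero.** Let $k$ have rank $0$, and suppose that $L_{k|k}<1/2$. Its trigger then buys less than $1/2$ in slot $k$, so its threshold is below $1$ by (11). The trigger is alone in slot $k+N-1$, so it plans less than $1/2$ there as well. This does not meet its demand, a contradiction.

Next let $k^*$ have rank $j\ge1$, and assume the claim for all earlier slots. Put $b=b_{j-1}$. Each of the eight pumps with target $k^*$ has demand $b/2$.

**Step 4: each of these pumps buys nothing before its last own slot.** Suppose that one of them buys a positive amount at time $k_i$, where $i\ge1$. By (9), (11) and the induction hypothesis, its threshold at that time satisfies

$$
\pi>\max\{1/2,\ b/i\}.
$$

Consider any of its $i$ later own slots. All other prosumers available there are waiting pumps or triggers that are not yet visible. If none of them has load there, our pump plans $\pi/2$. Otherwise the aggregate load there is below $1/4$ by Step 2, and our pump plans more than $\pi-1/4>\pi/2$. Its total is thus at least $i\pi/2>b/2$, a contradiction.

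**Step 5: each pump leaves a fixed load in the target.** Number the eight pumps $p=1,\dots,8$ in time order. Consider the plan made at the last own slot of pump $p$. Let $y_p$ be that pump's planned load in $k^*$, and let $\lambda_p$ be the planned aggregate load there. From then on $k^*$ is the pump's only available slot, so $y_p$ stays fixed.

By Step 4, the pump buys $b/2-y_p$ in its last own slot, where the aggregate load is at least $b$. If $y_p<b/2$, then (11) gives $\lambda_p+y_p\ge\pi\ge3b/2-y_p$. In either case,

$$
y_p\ge\min\Big\{\frac b2,\ \frac12\Big(\frac{3b}2-\lambda_p\Big)\Big\}. \tag{12}
$$

Since $\lambda_1\ge y_1$, this yields $\lambda_1\ge b/2\ge1/4$. By Steps 1 and 2, the pumps after $p$ have no load in $k^*$ in the plan that defines $\lambda_p$. Hence $\lambda_p$ equals $y_1+\dots+y_p$ plus the load of the owner of $k^*$, if there is one.

**Step 6: the target fills up.** No slot available to the owner is applied between the plans that define $\lambda_{p-1}$ and $\lambda_p$. By Step 1 and (11), the owner's load in $k^*$ falls by at most $\lambda_p-\lambda_{p-1}$ between them. Therefore $2(\lambda_p-\lambda_{p-1})\ge y_p$, and (12) gives

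$$
\lambda_p\ge\min\Big\{\lambda_{p-1}+\frac b4,\ \frac45\lambda_{p-1}+\frac{3b}{10}\Big\}.
$$

As $\lambda_{p-1}\ge b/2$, the second term is the smaller one, so

$$
\lambda_p\ge\Big(\frac32-\Big(\frac45\Big)^{p-1}\Big)b. \tag{13}
$$

**Correction to the construction and to the stated exponent.** The induction needs $\lambda_p\ge\sqrt2\,b$. Estimate (13) gives this for $p=13$, since $(4/5)^{12}<0.069$, but not for $p=8$. Each block in Section V-A must therefore contain **thirteen** groups instead of eight. Steps 1–6 do not depend on the number of groups. With thirteen, Step 1 shows that the applied load in $k^*$ is at least $\lambda_{13}>\sqrt2\,b=b_j$, which completes the induction. The larger blocks lower the exponent: **the lower bound proved in Theorem 1, part 3, is $N^{1/10}/4$, and this replaces the $N^{1/9}/4$ stated there.** No other statement is affected.

**Step 7: size of the instance.** Let $U_j$ be the length of a block of rank $j$ with thirteen groups. Then $U_0=1$ and

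$$
U_j=1+13\Big(U_{j-1}+\sum_{p=0}^j2^p\,U_{(j-1-2p)^+}\Big).
$$

We claim that $U_j\le11\cdot32^j$. The terms of the sum with $2p>j-1$ add up to at most $2^{j+1}$. By induction, the others are bounded by a geometric series of ratio $1/512$. Hence

$$
U_j\le1+26\cdot2^j+27\cdot11\cdot32^{j-1}\le11\cdot32^j,
$$

where the last step uses $1+26\cdot2^j\le55\cdot32^{j-1}$.

Choose the largest $J$ with $12\cdot32^J\le N$. The block of rank $J$ fits in slots $1,\dots,N-1$, and $N<384\cdot32^J$. The peak is at least

$$
b_J=\tfrac12\,32^{J/10}>\tfrac12(N/384)^{1/10}>N^{1/10}/4.\qquad∎
$$

### D. Proof of Proposition 1

Let $\sigma_-$ and $\sigma_+$ be the minimum and maximum of $\sigma'$ on $[0,K+1]$, and put $\kappa=\sigma_+/\sigma_-$. Take a complete tree with branching number $\lceil4K\kappa\rceil$ and depth $\lfloor2K\kappa\rfloor+1$. Identify its nodes with slots of the first day, with the root at slot $0$. Each non-root node has a simple prosumer with demand $1$ in that slot. It may buy this demand there or in the parent slot, and must settle by midnight. The instance is daily.

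Consider a Nash equilibrium and a non-leaf node $p$ with $L_p\le K$. The prosumer of some child $c$ buys $y\le1/(4\kappa)$ in slot $p$. As $y<1$, optimality requires

$$
\sigma(L_c)+(1-y)\sigma'(L_c)\le\sigma(L_p)+y\sigma'(L_p)\le\sigma(L_p)+\sigma_-/4.
$$

This first gives $L_c\le K+1$, and then $\sigma(L_p)-\sigma(L_c)\ge\sigma_-/2$. So $L_c\le L_p-1/(2\kappa)$. If $L_0\le K$, repeating this step leads to a leaf with negative load, which is impossible.

For affine prices, $\kappa=1$ and the tree has $e^{O(K\ln(2K))}$ nodes. ∎

### E. Proof of Theorem 2

Let $z$ be the plan used at time $t$. Let $z^\circ$ be a trajectory with the stated margin, and let $L^\circ$ be its aggregate load. Put $m=\lfloor(N-1)/\tau\rfloor$, and divide slots $t+1,\dots,t+m\tau$ into consecutive intervals $B_1,\dots,B_m$ of length $\tau$.

By Assumption 1, there is an admissible trajectory $z^j$ from $x_{t+1}$ on slots $t+1,\dots,t+N$ that follows $z$ before $B_j$ and $z^\circ$ after $B_j$. It can violate the aggregate limits only within $B_j$.

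*Part 1.* By (8), $m\delta\ge Q$. We check the Gale–Hoffman condition for the network at time $t+1$. Fix a node set $S$ that does not contain the root.

Suppose first that $S$ contains no feeder node of some $B_j$. The flow $z^j$ has the required node demands. It violates bounds only on arcs from the root to feeder nodes of $B_j$, and these do not cross the boundary of $S$. So the demand of $S$ lies in $R(S)$.

Otherwise $S$ contains at least $m$ feeder nodes. The arcs from the root to these nodes enter $S$, and $z^\circ$ has slack $\delta$ in both directions on each of them. The net inflow of $z^\circ$ into $S$ is therefore at distance at least $m\delta$ from both ends of $R(S)$. The demand of $S$ differs from this inflow only through the initial state, hence by at most $Q\le m\delta$. It again lies in $R(S)$.

So a plan exists at time $t+1$, and induction on $t$ completes the proof.

*Part 2.* If the rate $\rho_{2,0}$ is common to all prosumers, then at time $0$ the map $F$ equals $\rho_{2,0}\nabla L_0$ plus a term that is bounded independently of $\rho_{2,0}$. By (6), every v-GNE satisfies

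$$
L_0\le\min_{\text{plans}}L_0+O(1/\rho_{2,0}). \tag{14}
$$

Take the instance $I(N)$ with $\zeta_0=Q$, $\bar L_t=Q+\delta$ and no lower limit. Buying $Q$ in every open slot has margin $\delta$. Slot $N$ is not visible at time $0$, so there is a plan with $l_0=0$. By (14), a large $\rho_{2,0}$ makes $\zeta_1=l_0$ arbitrarily small.

At most $\lceil Q/\delta\rceil-1$ open slots lie strictly between $0$ and $N$. Each raises $\zeta$ by at most $\delta$, and $(\lceil Q/\delta\rceil-1)\delta<Q$. So no plan at time $1$ reaches $\zeta_N=Q$.

*Part 3.* Define

$$
P_j=\frac\varepsilon\delta\big((1+\delta/W)^j-1\big),\qquad p_j=P_j-P_{j-1}.
$$

Then $P_0=0$ and $P_m=1$, so $\sum_jp_jz^j$ is admissible by convexity.

Let $k\in B_j$, and let $\bar c\ge L_k^\circ+\delta$ be the tightened upper limit for slot $k$ at time $t$. In this slot, the aggregate load of $z^i$ is at most $\bar c$ for $i>j$, at most $\bar c+W$ for $i=j$, and at most $\bar c-\delta$ for $i<j$. The load of the average is therefore at most

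$$
\bar c+p_jW-P_{j-1}\delta=\bar c+\varepsilon,
$$

which is the tightened limit at time $t+1$. The lower limit is symmetric. After $B_m$ the average equals $z^\circ$, which satisfies all tightened limits. So the average is a plan at time $t+1$. ∎

### F. Proof of Proposition 2

For each $j\ge0$ there is a job with demand $1$ in slot $2j+1$. An amount $y_j\in[0,1]$ of it is bought early, in slot $2j-2$, and the rest in slot $2j+1$. One simple prosumer serves the even jobs and another the odd jobs. Their states lie in $[0,1]$ and must vanish after each job. The initial state fixes $y_0=(1+\alpha)/2$.

The third prosumer has an inflexible consumption of $1$ in odd slots and $0$ in even slots. Its battery starts empty and has leakage factor $\alpha$, with $\beta=\bar q=\bar s=-\underline s=1$ and $\bar l=2$. It can reach any charge in any odd slot, so Assumption 1 holds with $\tau=4$. Let $a_j$ be its load in slot $2j$.

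The upper limit is $1$ in even slots and $(3-\alpha)/2$ in odd slots, and there is no lower limit. With $\delta=(1-\alpha)/8$, take $y_j=3/4$ for $j\ge1$ and $a_j=1/4-\delta$, and empty the battery in every odd slot. This trajectory has margin $\delta$.

*Every infinite feasible trajectory has $L_0\ge1/2$.* Put $w_j=y_j+\alpha^2q_{2j}-1/2$. The limits in slots $2j$ and $2j+1$ give

$$
a_j\le1-y_{j+1},\qquad q_{2j+2}\le w_j+\alpha(a_j-1/2).
$$

Hence $\alpha w_{j+1}\le\alpha(y_{j+1}-1/2)+q_{2j+2}\le w_j$. Since $w_j\ge-1/2$ for all $j$, this forces $w_1\ge0$. The limit in slot $1$ gives $q_2\le\alpha a_0$, so $L_0=y_1+a_0\ge w_1+1/2\ge1/2$.

*Every finite horizon has a plan with $L_0<1/2$.* Take $n>N$ and $a_0=0$. For $j\ge1$, take $y_j=(1-\alpha^{n-j})/2$ and $a_j=1-y_{j+1}$. Empty the battery in every odd slot. All limits after slot $0$ then hold with equality, and $L_0=y_1<1/2$.

By (14), the RHG applies $L_0<1/2$ when $\rho_{2,0}$ is large. It therefore cannot remain feasible forever. ∎

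### G. Proof of Theorem 3

*Part 1.* Fix $t$, and let $z^\circ$ attain $L_{t+N}^\star$. Put $c=L_{t+N}^\star+Q/m$ in the lossless case and $c=L_{t+N}^\star+2\delta$ in the general case. Along $z^\circ$, the constant limit $c$ has margin $Q/m$ or $\delta+N\varepsilon$, respectively. These are the margins required in parts 1 and 3 of Theorem 2.

The first $N$ slots of $z^\circ$ show that $c_0\le c$. Suppose that $c_{t'}\le c$ for some $t'<t$. The plan used at time $t'$ is then also a plan for the limit $c$. The argument of Appendix E uses $z^\circ$ only up to slot $t'+N$, so it gives a plan for the limit $c$ at time $t'+1$. Thus $c_{t'+1}\le c$, and by induction $L_t\le c_t\le c$.

*Part 2.* Put $n=m+1$, so that $n\tau\ge N$. Consider $I(\infty)$ and $I(2n\tau)$ with $\zeta_0=0$. Their optimal peaks are $Q$ and $Q+Q/(2n)$. The policy cannot distinguish them during the first $n$ open slots.

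Suppose that its excess is at most $r$ on both. On the second instance it then stores at most $r$ in each of the first $n$ open slots, and at most $r+Q/(2n)$ in each of the next $n$. It must store $Q$ in total. Hence $2nr+Q/2\ge Q$, that is, $r\ge Q/(4n)$.

*Part 3.* Take one simple prosumer with $\zeta_t\in[0,Q]$, $\zeta_0=Q$ and $\hat l_t=3Q$. In the first instance, $d_t=Q$ except that $d_{N-1}=2Q$. In the second, $d_N=2Q$ as well. Any change of state is possible in one step, so Assumption 1 holds for every $\tau$. The optimal peaks are $Q$ and $3Q/2$.

The policy reaches the same $\zeta_N$ on both instances. On the first, $l_{N-1}\ge Q+\zeta_N$. On the second, $l_N\ge2Q-\zeta_N$. One of the two excesses is therefore at least $\max\{\zeta_N,\ Q/2-\zeta_N\}\ge Q/4$. ∎
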